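# Optimal One-Sided Bounds for Weighted Classification with Applications to Learning Safe Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known distribution-free bound for agnostic classification says that a learner can come within order $\sqrt{L^*d/n}+d/n$ of the smallest loss $L^*$ in a class of VC dimension $d$. That bound counts false positives and false negatives together. We show that one of the two kinds of error matters only logarithmically. For every false negative penalty $\rho\in[0,1]$, including the unweighted case, a single learner comes within order

$$\sqrt{a\kappa}+\kappa,\qquad \kappa=\frac1n\left(d\ln\Big(2+\frac{l}{a+d/n}\Big)+\ln\frac1\delta\right),$$

of every hypothesis with false positive probability $a$ and weighted loss $l$. We prove a matching lower bound, logarithm included. Up to a constant the new bound is never worse than the previous one, and when $a=0$ it improves $n^{-1/2}$ to $(\ln n)/n$ with no assumption on the noise. With several classes, only confusions that occur in both directions force a slow rate. We apply these results to learning the safe envelope of a controller.

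## 1 INTRODUCTION

This paper asks how the different kinds of misclassification, taken separately, determine the rate at which a classifier can be learned.

Let $X$ be an input space, $Y$ a set of $m\ge2$ labels, and $P$ an unknown distribution on $Z=X\times Y$.¹ Misclassifying an example with label $y$ costs a known *penalty* $\rho_y\in[0,1]$. The *confusions* and the *expected loss* of a classifier $f:X\to Y$ are

$$M_{pq}(f)=\rho_q\,P\{f(x)=p,\ y=q\}\quad(p\ne q),\qquad L(f)=\sum_{p\ne q}M_{pq}(f).$$

An *orientation* is a set $B$ of ordered pairs of distinct labels that contains exactly one of $(p,q)$ and $(q,p)$ for all $p\ne q$. The *one-sided loss* of $f$ is

$$A(f)=\sum_{(p,q)\in B}M_{pq}(f)\le L(f).$$

The main example is the *weighted binary classification* problem of Ha & Samad. There $Y=\{-1,1\}$, a false positive costs $1$, and a false negative costs $\rho$. In this problem we always take $B=\{(1,-1)\}$, so that $A(f)$ is the probability of a false positive.

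Let $H\subset Y^X$ be a hypothesis space such that each family $\{h^{-1}(p):h\in H\}$ has VC dimension at most $d\ge1$. For $m=2$ this is the usual VC dimension. A *learner* receives $n$ independent examples, may use randomness, and returns a classifier that need not lie in $H$. Put

$$\phi(a,\kappa)=\sqrt{a\kappa}+\kappa,\qquad 
\epsilon(a,l)=\phi\left(a,\ \frac1n\Big(d\ln\Big(2+\frac{l}{a+d/n}\Big)+\ln\frac1\delta\Big)\right).$$

Our main result, Theorem 3.5, is a learner $\hat f$ for which

$$\mathcal P_\delta:\quad L(\hat f)\le\inf_{h\in H}\big\{L(h)+C\,\epsilon(A(h),L(h))\big\}.\tag{1.1}$$

As in Ha & Samad, $\mathcal P_\delta$ means "with probability at least $1-\delta$". Theorem 3.6 shows that the rate $\epsilon(a,l)$ cannot be improved. All constants, including those hidden in $\lesssim$, depend only on $m$. In the binary case they are absolute.

¹ As is customary, we leave measurability issues aside.

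## 2 EARLIER VC ANALYSIS

### 2.1 BOUNDS IN TERMS OF THE TOTAL LOSS

Consider unweighted binary classification, and let $L^*=\inf_{h\in H}L(h)$. Hanneke et al. (2024) showed that learners confined to $H$ cannot attain the optimal dependence on $L^*$, and gave a learner that attains it unless $L^*$ is very small. Two later results completed the picture.

**Theorem 2.1 (Constant Factor Bound (Asilis et al., 2025, Theorem 1.4, simplified)).** *There is a learner such that*
$$\mathcal P_\delta:\quad L(\hat f)\lesssim L^*+\frac{d+\ln(1/\delta)}n.$$

**Theorem 2.2 (First-Order Bound (Mathiasen et al., 2026, Theorem 1)).** *There is a learner such that*
$$\mathcal P_\delta:\quad L(\hat f)-L^*\lesssim\phi\Big(L^*,\frac{d+\ln(1/\delta)}n\Big).$$

Theorem 2.2 matches lower bounds that go back to Devroye & Lugosi (1995), so it is optimal among bounds that depend on $L^*$ alone. It is the result closest to ours, but our proof uses only Theorem 2.1.

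Theorem 2.1 extends to $m$ unweighted classes. Learn each event $\{y=p\}$ separately with confidence $1-\delta/m$, and predict any label whose classifier answers yes (an arbitrary label if none does). The prediction is correct whenever all $m$ answers are.

### 2.2 BOUNDS THAT SEPARATE THE ERRORS

Ha & Samad asked whether the $O((\ln n)/n)$ bounds for consistent classifiers extend to weighted loss. They showed that the bounds carry over unchanged when $\rho=0$. For $0<\rho<1$, their bounds need the whole weighted empirical loss to be zero or small. Yet the natural hypotheses in their application have no false positives and many false negatives.

Reliable learning (Kalai et al., 2012) and Neyman-Pearson classification constrain one error and minimize the other. For the latter problem, Kalan & Kpotufe (2024) show that learners confined to $H$ have worst-case rate $n^{-1/2}$ whenever the VC dimension is at least three. For ordinary excess loss, even deterministic labels do not ensure a fast rate (Ben-David & Urner, 2014). Bousquet & Zhivotovskiy (2021) obtain one by letting the learner abstain at a discount. We know of no earlier bound on the excess loss in which the one-sided loss replaces the total loss.

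## 3 ONE-SIDED VC ANALYSIS FOR WEIGHTED CLASSIFICATION

We first treat finite lists of classifiers, then general hypothesis spaces, and then lower bounds. We shall often use that $\phi$ is increasing and that

$$\phi(a+a',\kappa)\le\phi(a,\kappa)+\sqrt{a'\kappa},\qquad \gamma\,\phi(a,\kappa)\le\phi(a,\gamma^2\kappa)\quad(\gamma\ge1).$$

### 3.1 FINITE LISTS OF CLASSIFIERS

Suppose that two regions contain no negative examples. It may be hard to tell which covers more positive examples, but there is no need to decide. Their union beats both, by an amount that grows with the distance between them. We now put this observation in a general form. The resulting two-step rule is modeled on the star algorithm of Audibert (2007) and its use by Bousquet & Zhivotovskiy (2021), with a join in place of an average or an abstention.

#### The Join Argument

Let $\ell:Y^2\to[0,1]$ be any loss function. A *charge* for $\ell$ is a function $b:X\times Y^2\to\{0,1\}$ with the following property. For every $x$ and all labels $p,q$, one of these two labels, which we fix and denote by $p\vee q$, satisfies

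$$\ell(p\vee q,y)\le\min\{\ell(p,y),\ell(q,y)\}\quad\text{whenever } b(x,p,y)=b(x,q,y)=0.$$

The choice may depend on $x$. We need two charges.

* *The orientation charge* is $b(x,p,y)=\mathbb I\{(p,y)\in B\}$, for the unweighted loss. If $(q,p)\in B$, then the condition excludes $y=p$, so we may take $p\vee q=q$.
* *The pilot charge* is defined by two classifiers, a *pilot* $g$ and a *center* $e$, as $b(x,p,y)=\mathbb I\{y\ne g(x),\ p\ne e(x)\}$. If $p\neq q$, then the condition excludes every $y$ except $g(x)$, and we take the label that is better for this $y$. Thus it is a charge for every loss.

Write $\ell_f(x,y)=\ell(f(x),y)$ and $b_f(x,y)=b(x,f(x),y)$, and define the *join* $f\vee f'$ pointwise. For $f''\in\{f,f'\}$, the difference $\ell_{f''}-\ell_{f\vee f'}$ can be negative only where $b_f+b_{f'}\ge1$. Hence

$$|\ell_{f''}-\ell_{f\vee f'}|\le\ell_{f''}-\ell_{f\vee f'}+2(b_f+b_{f'}),\qquad b_{f\vee f'}\le b_f+b_{f'}.\tag{3.1}$$

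Let $P\psi$ and $P_n\psi$ denote the true and empirical means of $\psi$, and put $R(f)=P\ell_f$ and $R_n(f)=P_n\ell_f$. Let $\mathcal C$ be a finite list of classifiers, $v\ge1$, and $\kappa\ge(\ln|\mathcal C|+v)/n$.

There are at most $2|\mathcal C|^3$ functions $\psi$ of the form $b_c$ or $\ell_{c\vee c'}-\ell_{c''}$ with $c,c',c''\in\mathcal C$. Apply Bernstein's inequality to each $\psi$ and each $|\psi|$. For an absolute constant $C_1\ge1$, with probability at least $1-e^{-v}$, we have for all such $\psi$ and $c$

$$|P\psi-P_n\psi|\le C_1\phi(P_n|\psi|,\kappa),\qquad C_1^{-1}\le\frac{\phi(P_nb_c,\kappa)}{\phi(Pb_c,\kappa)}\le C_1.\tag{3.2}$$

Put $\pi(c)=C_\pi\,\phi(P_nb_c,\kappa)$, with $C_\pi$ chosen below. The *join rule* computes

$$c_1=\arg\min_{c\in\mathcal C}\{R_n(c)+2\pi(c)\},\qquad c_2=\arg\min_{c\in\mathcal C}\{R_n(c_1\vee c)+\pi(c)\},$$

and returns $f=c_1\vee c_2$. To analyze it, assume (3.2), fix $c\in\mathcal C$, and let

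$$\Gamma=R_n(c)-R_n(f)+3\pi(c),\qquad s=P_n(b_c+b_{c_1}+b_{c_2}).$$

Since $c_1\vee c_1=c_1$, the two minimizations give

$$R_n(f)+\pi(c_2)\le R_n(c_1)+\pi(c_1)\le R_n(c)+2\pi(c)-\pi(c_1).$$

Therefore $\Gamma\ge\pi(c)+\pi(c_1)+\pi(c_2)\ge C_\pi\phi(s,\kappa)$.

They also give $R_n(c_1)\le R_n(c)+2\pi(c)$ and $R_n(c_1\vee c)\ge R_n(f)-\pi(c)$. So each of the differences

$$R_n(c_1)-R_n(f),\qquad R_n(c_1)-R_n(c_1\vee c),\qquad R_n(c)-R_n(c_1\vee c)$$

is at most $\Gamma$. Applying (3.1) along the path $f,\ c_1,\ c_1\vee c,\ c$ yields $P_n|\ell_f-\ell_c|\le3\Gamma+6s$. By (3.2), for an absolute constant $C_2$,

$$\begin{aligned}R(f)-R(c)&\le3\pi(c)-\Gamma+C_1\phi(3\Gamma+6s,\kappa)\\&\le3\pi(c)-\Gamma/2+C_2\phi(s,\kappa)\\&\le3\pi(c)-(C_\pi/2-C_2)\,\phi(s,\kappa).\end{aligned}$$

By (3.1) and (3.2), we have $\phi(Pb_f,\kappa)\le2C_1\phi(s,\kappa)$ and $3\pi(c)\le3C_\pi C_1\phi(Pb_c,\kappa)$. Taking $C_\pi=2C_2+4C_1$ and $Q=(3C_\pi C_1)^2$ proves the following.

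**Lemma 3.1 (Join Rule).** *There is an absolute constant $Q\ge16$ such that, for every loss and charge, if $v\ge 1$ and $\kappa\ge(\ln|\mathcal C|+v)/n$, then with probability at least $1-e^{-v}$ the join rule returns $f$ with*
$$R(f)+\phi(Pb_f,\kappa)\le\min_{c\in\mathcal C}\big\{R(c)+\phi(Pb_c,Q\kappa)\big\}.$$

The two sides have the same form, so repeated applications of the lemma telescope.

### 3.2 HYPOTHESIS SPACES OF FINITE VC DIMENSION

We begin by removing the penalties through rejection sampling (Zadrozny et al., 2003). Adjoin an input $\bot$ on which every hypothesis predicts a fixed label $y_0$. To *discard* an example means to replace it by $(\bot,y_0)$. Discard each example $(x,y)$ with probability $1-\rho_y$. For a classifier that predicts $y_0$ on $\bot$, the new unweighted confusions equal the old weighted ones. Resetting a classifier to $y_0$ on $\bot$ cannot increase its loss, and $d$ is unchanged. So we assume in this subsection that all penalties are $1$.

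Let $u=\ln(1/\delta)+C'$ for a large constant $C'$, and let $D=d+u$. We may assume $D\le n$, since otherwise (1.1) is trivial. "With high probability" will mean with failure probability $O(e^{-u})$. We invoke a bounded number of such statements, so for large $C'$ they hold together with probability at least $1-\delta$.

The learner will use independent samples of total size $O(n)$. Rescaling $n$ at the end affects only the constant in (1.1). We fix a comparator $h\in H$, which the learner does not know.

#### The Covering Argument

We build lists by running a learner on all labelings of a sample, as in Hopkins et al. (2022). To keep the lists short, we relabel only a small part of the sample.

The construction takes a set $T\subset Z$, a number $t>0$, probabilities $\theta$ and $\theta'$, and $v\ge1$. From a sample of size $n$, keep each example in $T$ with probability $\theta$ and each example outside $T$ with probability $\theta'$. Discard the others. If more than $2(n\theta t+v)$ examples from $T$ are kept, return one arbitrary classifier. Otherwise, go through all the labelings that $H$ induces on the inputs of these examples. For each one, overwrite their labels and run the learner of Theorem 2.1 on the whole modified sample, with confidence $1-e^{-v}$. Return the list of outputs.

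By the Sauer-Shelah lemma, $H$ induces at most $(e\max\{1,N/d\})^{md}$ labelings on $N$ points. This bounds the length of the list. If $P(T)\le t$, Bernstein's inequality shows that the cap is exceeded with probability at most $e^{-v}$. The sample relabeled according to $h$ is i.i.d. from a distribution on which $h$ has error at most $\theta'L(h)$. Applying Theorem 2.1 to that distribution gives the next lemma.

**Lemma 3.2 (Partial Relabeling).** *The logarithm of the length of the list is always $\lesssim d\ln(2+n\theta t/d)+v$. If $P(T)\le t$, then with probability at least $1-2e^{-v}$ the list contains an $f$ with*
$$\theta\,P\big(T\cap\{f\ne h\}\big)+\theta'\,P\big(T^c\cap\{f(x)\ne y\}\big)\lesssim\theta'L(h)+\frac{d+v}n.$$

Now obtain a pilot $g$ from Theorem 2.1, with confidence $1-e^{-u}$. Compute its error $L_n(g)$ on a fresh sample and set $\tau=C_0(L_n(g)+D/n)$. For a large enough constant $C_0\ge1$, Bernstein's inequality gives, with high probability,

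$$2L(g)\le\tau\lesssim L(h)+D/n.\tag{3.3}$$

We condition on a pair $(g,\tau)$ that satisfies (3.3). Let $G=\{(x,y):g(x)\ne y\}$, and define the pseudometric

$$\nu(f,f')=P\big(G\cap\{f\ne f'\}\big).$$

For the pilot charge with center $e$, we have $Pb_f=\nu(f,e)$.

We construct two kinds of lists. For the first, given $r>0$, apply Lemma 3.2 with $T=G$, $t=\tau$, $\theta=\min\{1,(d+v)/(nr)\}$ and $\theta'=0$. Since $n\theta\tau/d\le(\tau/r)(1+v/d)$, this gives part (i) of Lemma 3.3 below.

For the second, apply Lemma 3.2 with $T=G$, $t=\tau$, $\theta=1$, $\theta'=D/(n\tau)$ and $v=u$. If $L(h)\le\tau$, then with high probability some listed $f$ satisfies

$$\nu(f,h)\lesssim D/n,\qquad P\big(G^c\cap\{f(x)\ne y\}\big)\lesssim\tau.$$

For this $f$, the set $E_f=\{x:f(x)\ne g(x)\}$ has probability at most $C_3\tau$, for a constant $C_3$.

Next, for every listed $f$, apply Lemma 3.2 on one common fresh sample, with $T=E_f\times Y$, $t=C_3\tau$, $\theta=1$, $\theta'=0$ and $v=u$. For each resulting $f'$, form the classifier $c$ that equals $f'$ on $E_f$ and $f$ elsewhere. Let $\mathcal C$ be the list of all these classifiers.

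For the good $f$, with high probability some such $c$ has $P\{x\in E_f,\ c\ne h\}\lesssim D/n$. Outside $E_f$ we have $c=f=g$. There the events $\{c\ne h,\ c(x)\neq y\}$ and $G\cap\{c\ne h\}$ coincide, and they have probability at most $\nu(f,h)$. This gives part (ii).

**Lemma 3.3 (Short Lists).** *The following lists can be computed from $O(n)$ examples.*

*(i) A list $\mathcal N(r,v)$ with $\ln|\mathcal N(r,v)|\lesssim d\ln(2+\tau/r)+v$. With probability at least $1-2e^{-v}$, it contains a classifier whose $\nu$-distance to $h$ is $\lesssim r+(d+v)/n$.*

*(ii) A list $\mathcal C$ with $\ln|\mathcal C|\lesssim d\ln(2+n\tau/d)+u$. If $L(h)\le\tau$, then with high probability it contains a $c$ with*
$$\nu(c,h)+P\{c(x)\ne h(x),\ c(x)\ne y\}\lesssim D/n.$$

#### The Chaining Argument

Applying the join rule directly to $\mathcal C$ would put $\ln(n\tau/d)$ under the square root. To obtain the right logarithm, we first shrink $\mathcal C$ along a chain of nets. Chaining through aggregation rules goes back to Cesa-Bianchi & Lugosi (1999); see also Gaillard & Gerchinovitz (2015). Thanks to the pilot charge, our nets need to be accurate only on the mistakes of $g$.

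Fix $\alpha\in[D/n,\tau]$ and put

$$\lambda=\lambda_\alpha=\frac{d\ln(2+\tau/\alpha)+u}n,\qquad\beta=\alpha+\lambda,\qquad\eta=\sqrt{\lambda/\beta}\le1.$$

In order to keep the one-sided loss under control, we work with

$$\ell(p,y)=\tfrac12\big(\mathbb I\{p\ne y\}+\eta\,\mathbb I\{(p,y)\in B\}\big),\qquad\text{so that}\quad R=\tfrac12(L+\eta A).$$

Let $K$ be the least integer with $Q^{3K}\ge\beta/\lambda$. Put $r_k=\beta Q^{-2k}$ and $\kappa_k=C_4Q^k\lambda$, with $C_4\ge1$ chosen below. From one fresh sample compute $\mathcal N_k=\mathcal N(r_k,u+k)$ for $0\le k\le K$. By Lemma 3.3,

$$\ln|\mathcal N_k|\lesssim(k+1)n\lambda,\qquad\ln|\mathcal C|\lesssim(K+1)n\lambda.\tag{3.4}$$

For the second bound, write $n\tau/d=(\tau/\alpha)(\alpha/\lambda)(n\lambda/d)$ and use $\alpha/\lambda\le Q^{3K}$ and $d\ln(2+n\lambda/d)\le2n\lambda$.

Set $\mathcal F_{K+1}=\mathcal C$. For $k=K,\dots,0$, draw a fresh sample of size $\lceil n2^{-k}\rceil$. For each center in $\mathcal N_k$, run the join rule on $\mathcal F_{k+1}$ with this sample, the corresponding pilot charge, and parameter $\kappa_k$. Let $\mathcal F_k$ be the list of outputs, so that $|\mathcal F_k|\le|\mathcal N_k|$. By (3.4),

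$$2^k\,\frac{\ln|\mathcal F_{k+1}|+u+k}{n}\lesssim2^k(k+2)\lambda.$$

Thus, for large $C_4$, Lemma 3.1 applies at level $k$ with $v=u+k$.

Suppose that $L(h)\le\tau$ and $A(h)\le\alpha$. With high probability there are a classifier $c$ as in Lemma 3.3(ii) and centers $e_k\in\mathcal N_k$ with $\nu(e_k,h)\lesssim r_k+\kappa_k$ for all $k$. Let $f_k\in\mathcal F_k$ be the output for the center $e_k$, set $e_{K+1}=f_{K+1}=c$, and define

$$\Phi_k=R(f_k)+\phi(\nu(f_k,e_k),\kappa_k).$$

Both $e_k$ and $\mathcal F_{k+1}$ are independent of the sample at level $k$, and the failure probabilities $e^{-u-k}$ sum to $O(e^{-u})$. Hence with high probability, for all $k\le K$,

$$\Phi_k\le R(f_{k+1})+\phi(\nu(f_{k+1},e_k),\kappa_{k+1})\le\Phi_{k+1}+\sqrt{\nu(e_k,e_{k+1})\,\kappa_{k+1}}.$$

Summing over $k$ gives

$$R(f_0)-R(c)\lesssim\sum_{k=0}^K\big(\sqrt{r_k\kappa_k}+\kappa_k\big)\lesssim\sqrt{\beta\lambda}.$$

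The last step uses $r_k\kappa_k=C_4\beta\lambda Q^{-k}$ and $\kappa_K\lesssim\lambda(\beta/\lambda)^{1/3}\le\sqrt{\beta\lambda}$.

Moreover, $\ell_c\le\ell_h$ wherever $c(x)$ equals $h(x)$ or $y$. So $R(c)-R(h)\lesssim D/n\lesssim\sqrt{\beta\lambda}$. Since $\eta A(h)\le\sqrt{\beta\lambda}$, we conclude that

$$L(f_0)+\eta A(f_0)-L(h)\lesssim\sqrt{\beta\lambda}\le\phi(\alpha,\lambda).$$

Finally, for $\gamma\ge1$ the arithmetic-geometric mean inequality gives $\phi(A(f_0),\gamma\lambda)\le\eta A(f_0)+2\gamma\sqrt{\beta\lambda}$. Writing $\mathcal F(\alpha)$ for $\mathcal F_0$, we have proved the following.

**Lemma 3.4 (Shorter Lists).** *The list $\mathcal F(\alpha)$ always satisfies $\ln|\mathcal F(\alpha)|\lesssim n\lambda_\alpha$. If $L(h)\le\tau$ and $A(h)\le\alpha$, then with high probability it contains an $f$ such that, for all $\gamma\ge1$,*
$$L(f)+\phi(A(f),\gamma\lambda_\alpha)-L(h)\lesssim\gamma\,\phi(\alpha,\lambda_\alpha).$$

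#### The Selection Argument

It remains to choose among these classifiers without knowing $A(h)$. Ordinary validation would bring back the slow rate, so we use the join rule again. From now on the loss is unweighted and the charge is the orientation charge, for which $Pb_f=A(f)$.

Compute $\mathcal F(\alpha)$ for each $\alpha\ge D/n$ in the grid $\tau,\tau/2,\tau/4,\dots$, using the same samples for all $\alpha$. For $j\ge0$, let $\mathcal G_j$ consist of $g$ and the members of all lists $\mathcal F(\alpha)$ with $\lambda_\alpha\le Q^jD/n$. There are $O(Q^jD)$ such lists, so $\ln|\mathcal G_j|\lesssim Q^jD$. Let $J$ be the first index at which all lists are included. Put

$$\kappa'_j=C_5Q^jD/n,\qquad\Psi_j(f)=L(f)+\phi(A(f),\kappa'_j).$$

On one fresh sample of size $n$, run the join rule on each $\mathcal G_j$, $j\le J$, with parameter $\kappa'_{j+1}$. Call the output $g_j$, and set $\hat f_J=g_J$. For $j=J-1,\dots,0$, let $\hat f_j$ be the output of the join rule on $\{g_j,\hat f_{j+1}\}$, with parameter $\kappa'_j$ and a fresh sample of size $\lceil n2^{-j}\rceil$. The learner returns $\hat f=\hat f_0$. Since $J$ and $K$ are $O(\ln n)$, it has used $O(n)$ examples in total.

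For large $C_5$, Lemma 3.1 applies to both runs of index $j$ with $v=u+j$. So with high probability

$$\Psi_j(\hat f_j)\le\Psi_{j+1}(\hat f_{j+1})\quad(j<J),\qquad\Psi_j(\hat f_j)\le\Psi_{j+1}(g_j)\le\min_{f\in\mathcal G_j}\Psi_{j+2}(f)\quad(j\le J).$$

It follows that

$$L(\hat f)\le L(f)+\phi(A(f),\kappa'_{j+2})\qquad\text{for all }j\le J\text{ and }f\in\mathcal G_j.\tag{3.5}$$

If $L(h)>\tau$, take $j=0$ and $f=g$. By (3.3),

$$L(\hat f)\le2L(g)+2\kappa'_2\le L(h)+O(D/n).$$

If $L(h)\le\tau$, let $\alpha$ be the smallest grid point that is at least $A(h)$. Then

$$\max\{A(h),D/n\}\le\alpha\le2\max\{A(h),D/n\}.$$

The least $j\ge 0$ with $\lambda_\alpha\le Q^jD/n$ has $\kappa'_{j+2}\lesssim\lambda_\alpha$. Hence (3.5) and Lemma 3.4, used for this one $\alpha$, give $L(\hat f)-L(h)\lesssim\phi(\alpha,\lambda_\alpha)$. By (3.3),

$$\frac\tau\alpha\lesssim1+\frac{L(h)}{A(h)+d/n}.$$

In both cases, therefore, $L(\hat f)-L(h)\lesssim\epsilon(A(h),L(h))$. The infimum in (1.1) is not random, so we may fix an $h$ that attains it to within $d/n$ and absorb this difference into the constant. This proves our main result.

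**Theorem 3.5 (One-Sided Bound).** *For all $H$, $n$, $\delta\in(0,1)$, penalties and orientations, there is a learner such that, for every distribution,*
$$\mathcal P_\delta:\quad L(\hat f)\le\inf_{h\in H}\big\{L(h)+C\,\epsilon(A(h),L(h))\big\}.$$

*Remark 3.1.* The rate is monotone up to a constant: $\epsilon(a',l')\lesssim\epsilon(a,l)$ when $a'\le a$ and $l'\le l$. Indeed, the logarithm in $\epsilon(a',l')$ exceeds the one in $\epsilon(a,l)$ by at most $\ln w$, where $w=(a+d/n)/(a'+d/n)$. The claim follows from $a'\ln w\le a+d/n$ and $(d/n)\ln w\le\sqrt{ad/n}$.

In particular, $\epsilon(A(h),L(h))\lesssim\epsilon(L(h),L(h))$. Thus Theorem 3.5 implies the bound of Theorem 2.2, for a learner that is given $\delta$.

### 3.3 A MATCHING LOWER BOUND

We return to weighted binary classification. Fix $\rho\in(0,1]$, $\delta\le1/20$ and $0\le a\le l\le\rho/6$. Put

$$D_0=d+\ln(1/\delta),\qquad\zeta=\frac l{a+d/n}.$$

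We treat the three parts of $\epsilon(a,l)$ separately. The information-theoretic method is standard; compare Massart & Nédélec (2006).

#### The Planting Argument

Take a grid with $d$ rows and $N\ge2$ columns, and one further input $x_0$. A vector $\sigma\in\{1,\dots,N\}^d$ marks one point in each row. Let $h_\sigma$ be positive exactly on the marked points. These hypotheses form a class of VC dimension $d$.

Let $0<\Delta\le t$ with $dNt\le l$. Under $P_\sigma$, every grid point carries label $1$ with mass $t/\rho$. It carries label $-1$ with mass $t-\Delta$ if it is marked, and $t+\Delta$ if it is not. The remaining mass sits on $(x_0,-1)$. Define $P_0$ in the same way with no marked points. In all cases the grid has mass at most $3dNt/\rho\le1/2$.

The classifier $h_\sigma$ is optimal at every input, and

$$A(h_\sigma)=d(t-\Delta),\qquad L(h_\sigma)\le dNt\le l.$$

Call $f$ *close* to $h_\sigma$ if they differ in fewer than $d/4$ rows. A classifier that is not close has excess loss at least $d\Delta/4$.

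Bounding the Kullback-Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_\sigma\|P_0)\le4d\Delta^2/t+8d^2\Delta^2\le6d\Delta^2/t.$$

In the same way, $\mathrm{KL}(P_0\|P_\sigma)\le10d\Delta^2/t$ when $\Delta\le t/2$.

Suppose that, for every $\sigma$, some learner returns a close classifier with probability at least $1-\delta$. Draw $\sigma$ uniformly. If the sample comes from $P_0$, the output is independent of $\sigma$. It is then close with probability at most

$$q=P\{\mathrm{Bin}(d,1/N)>3d/4\}.$$

The data processing inequality, applied to the event of being close, gives

$$\frac{6nd\Delta^2}t\ge(1-\delta)\ln\frac1q-\ln2,\tag{3.6}$$

$$\frac{10nd\Delta^2}t\ge(1-q)\ln\frac1\delta-\ln2\qquad\text{if }\Delta\le t/2.\tag{3.7}$$

We contradict these inequalities with two choices of parameters.

*The square root term.* Suppose $a\ge D_0/n$. Take $N=2$, $t=a/(2d)$ and $d\Delta=\sqrt{aD_0/n}/50$. Then $\Delta\le t/2$, $A(h_\sigma)\le a$, and $q\le\min\{1/2,e^{-d/8}\}$. Both left sides are at most $D_0/125$. The larger right side is at least

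$$\max\{d/16,\ \ln(1/\delta)/2\}-\ln2\ge D_0/36.$$

So for some $\sigma$ the excess loss is $\gtrsim\sqrt{aD_0/n}$ with probability greater than $\delta$.

*The logarithmic term.* Suppose $\zeta\ge2^{20}$. Take

$$N=\lfloor\sqrt\zeta\rfloor,\qquad\kappa=\frac{d\ln N}n,\qquad d\Delta=\frac{\phi(a,\kappa)}{50},\qquad t=\frac ad+\Delta.$$

Then $A(h_\sigma)=a$. Also $dt\le(a+d/n)\ln N$, so $dNt\le l$. Since $\phi(a,\kappa)^2\le2\kappa(a+\kappa)$ and $dt\ge(a+\kappa)/50$, the left side of (3.6) is at most $0.24\,d\ln N$. Since $q\le2^dN^{-3d/4}\le N^{-d/2}$, its right side is at least $0.37\,d\ln N$. So for some $\sigma$ the excess loss is $\gtrsim\phi(a,d\ln(2+\zeta)/n)$ with probability greater than $\delta$.

#### The Missing Mass Argument

For the term $D_0/n$ we use the complementary class on the grid, with $N$ very large. Let $\omega=\min\{1/2,D_0/(8n)\}$. Each marked point has label $-1$ and mass $\omega/d$. The remaining mass is uniform on the unmarked points, with label $1$. The hypothesis that is negative exactly on the marked points has zero loss.

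Draw $\sigma$ uniformly. At a cost of $n/N$ in total variation, we may suppose that the positive training examples are uniform on the whole grid. Call a row *unseen* if the sample has no negative example from it. Given the sample, the marks of the unseen rows are independent and uniform.

With probability at least $\sqrt\delta$, at least $d/2$ rows are unseen. If $d\ge\ln(1/\delta)$, this follows from Markov's inequality, because $n\omega\le d/4$. Otherwise it follows from $(1-\omega)^n\ge e^{-2n\omega}\ge\sqrt\delta$.

Consider an unseen row. If the learner labels at least half of it negative, the row contributes at least $\rho/(8d)$ to the loss. If not, the row contributes at least $\omega/d$ with conditional probability at least $1/2$, independently of the other rows. Hence the loss is at least $\frac14\min\{\rho/8,\omega\}$ with probability at least $\sqrt\delta/2-n/N$. This exceeds $\delta$ for large $N$.

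Up to a constant, $\epsilon(a,l)$ is at most the largest of the following: $D_0/n$; the square root term, if $a\ge D_0/n$; and the logarithmic term, if $\zeta\ge2^{20}$. Choosing the corresponding construction gives the lower bound.

**Theorem 3.6 (Lower Bound).** *Let $\rho\in(0,1]$, $\delta\le1/20$, $0\le a\le l\le\rho/6$ and $n,d\ge1$. There is a class $H$ of VC dimension $d$ with the following property. For every learner there are a distribution and an $h\in H$, with $A(h)\le a$ and $L(h)\le l$, such that with probability greater than $\delta$,*
$$L(\hat f)-L(h)\gtrsim\min\{\rho,\ \epsilon(a,l)\}.$$

The constant classifier $-1$ has loss at most $\rho$. Together with Theorem 3.5 and Remark 3.1, this shows that in the stated range **the minimax excess loss is $\Theta(\min\{\rho,\epsilon(a,l)\})$**, with absolute constants.

### 3.4 THE ROLE OF THE ORIENTATION

Consider $m$ unweighted classes. Suppose that we must compete with the hypotheses that satisfy $M_{pq}(h)\le\mu_{pq}$ for all $p\ne q$, where the budgets $\mu_{pq}$ are given.

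For an upper bound, orient each pair of labels toward its smaller budget and apply Theorem 3.5. For a lower bound, take the pair with the largest $\min\{\mu_{pq},\mu_{qp}\}$. Apply Theorem 3.6 to these two labels, with $\rho=1$ and with both $a$ and $l$ equal to this minimum. We obtain the following.

**Corollary 3.7 (Two-Way Confusions).** *Let $a=\sum_{\{p,q\}}\min\{\mu_{pq},\mu_{qp}\}$, $l=\sum_{p\ne q}\mu_{pq}\le1/6$ and $\delta\le1/20$. In the worst case over $H$, the minimax excess loss is $\gtrsim\min\{1,\phi(a,D_0/n)\}$ and $\lesssim\min\{1,\epsilon(a,l)\}$.*

These bounds differ by at most a logarithmic factor. Confusions that run in one direction therefore never force a slow rate, even when they form long cycles.

The orientation has to be chosen in advance. Take a single input with $P\{y=1\}=1/2\pm n^{-1/2}$, let $\rho=1$, and let $H$ consist of the two constants. Each hypothesis makes only one kind of error, yet every learner has excess loss of order $n^{-1/2}$ with constant probability.

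The same example shows that the learner of Theorem 3.5 has to be given $\delta$, unlike that of Theorem 2.2. A learner that met (1.1) for all $\delta$ would predict $1$ with probability $e^{-\Omega(\sqrt n)}$ at bias $-n^{-1/2}$. It would predict $1$ with probability at least $1/2$ when the bias is a large constant times $n^{-1/2}$. This is impossible for large $n$, since the divergence between the two samples is bounded. Even-Dar et al. (2008) found a similar trade-off in online learning.

## 4 APPLICATIONS

Ha & Samad label an operating condition positive when a complex controller finishes its computation in time. A classifier is then an *envelope*, outside which a simpler controller takes over. They search for a hyper-rectangle with no false positives in the sample. Since they set $\rho=0$, their guarantee does not address how much of the safe region is given up. In their experiment, 13,498 of the 32,114 safe points are left out.

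Our results allow an unnecessary fallback to cost $\rho>0$ without losing the fast rate. Call $h$ *safe* if $A(h)=0$. A safe hypothesis has $L(h)\le\rho$, so Theorem 3.5 gives

$$\mathcal P_\delta:\quad L(\hat f)\le\inf_{h\in H\text{ safe}}L(h)+\frac Cn\Big(d\ln\Big(2+\frac{\rho n}d\Big)+\ln\frac1\delta\Big).\tag{4.1}$$

This holds however poorly $H$ approximates the true safe region. It bounds the combined loss, so $\hat f$ may accept some false positives in return for a larger envelope.

The logarithm in (4.1) is needed for hyper-rectangles themselves. To embed the planted grid in $\mathbb R^{2d}$, place point $j$ of row $i$ at $(j,N+1-j)$ in the $i$th pair of coordinates, with all other coordinates zero. Put $x_0=(-1,\dots,-1)$. Then $h_\sigma$ is realized by the box $\prod_i[0,\sigma_i]\times[0,N+1-\sigma_i]$. Hence, for fixed $\delta\le1/20$, $k\ge2$ and large $\rho n/k$, the minimax excess loss over safe boxes in $\mathbb R^k$ is $\Theta(k\ln(\rho n/k)/n)$.

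For fixed $\rho>0$, no procedure that returns a single box attains this rate. Take two positive points of masses $1/4\pm n^{-1/2}$, with a negative point of mass $1/2$ between them. A good box must pick the heavier positive point. Every such procedure therefore has excess loss of order $\rho/\sqrt n$ with constant probability.

The learner of Theorem 3.5 is elaborate. If the factor $\ln(n/d)$ is acceptable, the union of two boxes is enough. Table 1 gives the procedure, which is the join rule applied to $H$ itself.

**Table 1: Learning an envelope in two passes.**

| Step | Action |
|---|---|
| 1 | Simulate $n\ge d$ conditions. Set $\kappa=(d\ln(2en/d)+\ln(2/\delta))/n$. |
| 2 | Set $\pi(h)=C\phi(A_n(h),\kappa)$, where $A_n$ is the empirical false positive frequency and $C$ is a large constant. |
| 3 | Find $h_1\in H$ minimizing $L_n(h)+2\pi(h)$, where $L_n$ is the empirical weighted loss. |
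| 4 | Find $h_2\in H$ minimizing $L_n(h_1\cup h)+\pi(h)$. |
| 5 | Return the envelope $h_1\cup h_2$. |

The false positive indicator is a charge for the weighted binary loss, and its join is the union. Only (3.2) needs a new justification. We use the relative deviation bounds (Boucheron et al., 2005, Theorem 5.1). For a family of sets $S$ with at most $\Pi$ traces on any $2n$ points, they give

$$\mathcal P_\delta:\quad|P(S)-P_n(S)|\le2\sqrt{\max\{P(S),P_n(S)\}\,\frac{\ln(8\Pi/\delta)}n}\quad\text{for all }S.$$

Each $\psi$ in (3.2) is a combination of the indicators of at most four disjoint sets, with coefficients $\pm1$ and $\pm\rho$. Each set ranges over a family with $\Pi\le(2en/d)^{3d}$. Since $\rho\,\phi(s,\kappa)\le\phi(\rho s,\kappa)$, inequality (3.2) holds with probability at least $1-\delta$ for a suitable $C_1$. The rest of the join argument is unchanged.

**Proposition 4.1 (Two-Pass Envelope).** *With $\kappa$ as in Table 1,*
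$$\mathcal P_\delta:\quad L(h_1\cup h_2)\le\inf_{h\in H}\big\{L(h)+C\phi(A(h),\kappa)\big\}.$$

## 5 CONCLUDING REMARKS

We have determined the minimax excess loss of weighted binary classification, up to absolute constants, in terms of the false positive probability and the total loss of the comparator. The extension of fast rates that Ha & Samad sought holds for every false negative penalty, provided that the learner may leave $H$. It needs a comparator that is correct on one side only. The errors on the other side enter through a logarithm, and this logarithm is necessary.

Several questions remain. The optimal learner is not computationally efficient, and we have made no effort to optimize its constants or their dependence on $m$. Corollary 3.7 leaves a logarithmic gap. Finally, Lemma 3.1 holds for every loss matrix, but we have not determined the optimal rate when the cost of an error also depends on the predicted label.

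## References

Asilis, J., M. M. Høgsgaard, and G. Velegkas. On agnostic PAC learning in the small error regime. *NeurIPS*, 2025. arXiv:2502.09496.

Audibert, J.-Y. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

Ben-David, S. and R. Urner. The sample complexity of agnostic learning under deterministic labels. *COLT*, 2014.

Boucheron, S., O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

Bousquet, O. and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 10(4), 2021. arXiv:1910.12756.

Cesa-Bianchi, N. and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27(6):1865–1895, 1999.

Devroye, L. and G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 28(7):1011–1018, 1995.

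Even-Dar, E., M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72:21–37, 2008.

Gaillard, P. and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

Ha, V. and T. Samad. Generalization bounds for binary classification with applications to statistical verification of complex controllers. Honeywell International.

Hanneke, S., K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. *FOCS*, 2024. arXiv:2407.19777.

Hopkins, M., D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

Kalai, A. T., V. Kanade, and Y. Mansour. Reliable agnostic learning. *Journal of Computer and System Sciences*, 78(5):1481–1495, 2012.

Kalan, M. M. and S. Kpotufe. Distribution-free rates in Neyman-Pearson classification. arXiv:2402.09560, 2024.

Massart, P. and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5):2326–2366, 2006.

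Mathiasen, M. E., J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

Zadrozny, B., J. Langford, and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. *ICDM*, 2003.
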